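# The Nonlinear Generalized Transportation Problem with logarithmic costs: few multipliers and short multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized transportation problem with $n$ destinations in which the whole supply must be shipped, transportation is free, and each destination pays the logarithm of the amount it receives. The task is to find an exact KKT point, or equivalently a competitive equilibrium with equal incomes for divisible chores. First, we prove that if the multipliers take at most $k$ distinct values, then at most $(9n)^{3k}$ linear programs suffice, whatever these values and the supplies are. Our main result is that short multipliers, unlike few multipliers, do not help. For every fixed $\delta>0$, the problem is CLS-hard with unit supplies and multipliers in $[0.8,0.9)$ having at most $\delta\log_{10}n$ decimal digits. Hardness holds under non-uniform polynomial reductions and under uniform quasi-polynomial reductions. Hence no pseudo-polynomial algorithm exists unless every problem in CLS has both polynomial-size circuits and a quasi-polynomial algorithm.

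**Key words:** Nonlinear Generalized Transportation Problem, quasi-convex costs, competitive equilibrium with chores, pseudo-polynomial algorithms, Prouhet–Tarry–Escott problem.

## 1. Introduction

In the Generalized Transportation Problem, every route carries a multiplier, which says how much of the dispatched good arrives. The linear problem is solvable in strongly polynomial time, as shown by Dadush et al. [11]. Concave generalized flows were treated by Végh [18]. Anholcer [1] studied the variant with convex costs. His Equalization Method shifts flow until the marginal costs at every supply point are equalized, and he asked whether it can be adapted to quasi-convex cost functions.

Here we ask how hard equalization is for one such function, the logarithm, when the whole supply must be shipped. This case has an economic meaning. Regard the supply points as chores, the destinations as agents and the multipliers as disutilities. Bogomolnaia et al. [4] proved that the KKT points are then exactly the competitive equilibria with equal incomes.

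Approximation schemes for these equilibria were given by Boodaghians et al. [5] and Chaudhury et al. [8, 9]. Exact polynomial algorithms were found by Brânzei and Sandomirskiy [7] for a fixed number of agents or chores, and by Kroer et al. [15] for disutility matrices of rank two. When all disutilities are powers of $1+\alpha$, the algorithm of [8] is exact and polynomial in the input size and $1/\alpha$.

The exact problem lies in PPAD $\cap$ PLS [8], which equals the class CLS by the theorem of Fearnley et al. [13]. Recently Liu et al. [16] and Kroer et al. [15] proved CLS-completeness for markets with arbitrary rational disutilities and incomes. In [15] the incomes can be restricted to $1$ and a power of two. Hardness for arbitrary rational data leaves room for a pseudo-polynomial algorithm, that is, one polynomial in the dimensions and in the largest numerator or denominator of the data. Such an algorithm would cover most applications, as reduction ratios and disutilities are reported with few digits. Polynomially bounded data in quadratic programming were considered by Deligkas et al. [12].

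Our main result, Theorem 6.4, rules out such an algorithm unless CLS has polynomial-size circuits and quasi-polynomial algorithms. It needs only equal incomes, unit supplies and short multipliers from $[0.8,0.9)$, the interval used in the experiments of [1]. The reduction is either non-uniform or quasi-polynomial. We do not obtain a uniform polynomial one.

Theorem 4.5 shows that hard instances need many different multipliers. With $k$ distinct values, the greedy Frank–Wolfe method of [9] stops after $n^{O(k)}$ iterations, independently of the numbers. To our knowledge, polynomial solvability was not known even for three arbitrary values.

Section 2 states the problem. Section 3 recalls the algorithm, and Section 4 bounds its number of iterations. Section 5 proves the hardness of an auxiliary problem, which Section 6 encodes with short multipliers. A small example and some closing remarks follow.

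## 2. Formulating the problem

There are $m$ supply points with rational supplies $a_i>0$, and $n$ destinations. Sending $x_{ij}$ units from $i$ to $j$ delivers $r_{ij}x_{ij}$ units, where the multiplier $r_{ij}>0$ is rational. The Logarithmic Generalized Transportation Problem (LGTP) is

$$
\begin{aligned}
&\min \textstyle\sum_{j=1}^n \log x_j\\
&\text{s.t.}\quad \textstyle\sum_{i=1}^m r_{ij}x_{ij}=x_j>0, && j=1,\dots,n,\\
&\phantom{\text{s.t.}}\quad \textstyle\sum_{j=1}^n x_{ij}=a_i, && i=1,\dots,m,\\
&\phantom{\text{s.t.}}\quad x_{ij}\ge 0, && i=1,\dots,m,\ j=1,\dots,n.
\end{aligned}
$$

For $n\ge2$ the objective is unbounded below, and the objects of interest are the KKT points. We call a feasible solution *equalized* if

$$
x_{ij}>0\ \Longrightarrow\ \frac{r_{ij}}{x_j}=u_i,\qquad\text{where } u_i=\min_l \frac{r_{il}}{x_l}. \tag{1}
$$

To *solve* LGTP means to find an equalized solution. We call $u_ix_{ij}$ the *value* sent from $i$ to $j$.

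**Lemma 2.1.** *In an equalized solution every destination receives total value $1$, so $\sum_i a_iu_i=n$. Destinations with identical multipliers have equal $x_j$.*

*Proof.* By (1), $\sum_i u_ix_{ij}=\sum_i r_{ij}x_{ij}/x_j=1$. If $j$ and $l$ have identical multipliers and $x_j<x_l$, then by (1) nothing is sent to $j$, contrary to $x_j>0$. □

We will use two known facts.

**Theorem 2.2** ([14]). *Finding an exact KKT point of a quadratic function with rational coefficients over the box $[0,1]^d$ is CLS-complete.*

**Lemma 2.3.** *There is a polynomial $P$ with the following property. If some point violates every constraint of a rational linear system of encoding size $S$ by at most $2^{-P(S)}$, then the system is feasible, and a solution can be found in polynomial time.*

*Proof.* The least possible maximum violation is the value of a linear program, hence a rational number of size polynomial in $S$. If it is small enough, it is zero. □

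## 3. The algorithm

The method is due to Chaudhury et al. [9]. For $\beta\in\mathbb R^n_{>0}$, let $LP(\beta)$ be the following linear program in $(\beta',u')$:

$$
\min \sum_j \frac{\beta'_j}{\beta_j}\qquad\text{s.t.}\qquad 0\le u'_i\le r_{ij}\beta'_j\ \text{ for all } i,j,\qquad \sum_i a_iu'_i=n .
$$

**Algorithm 1** Greedy Frank–Wolfe method for LGTP

**Step 1:** *Initial vertex.* Let $(\beta,u)$ be an optimal vertex of $LP(1,\dots,1)$.

**Step 2:** *Stopping test.* Find an optimal vertex $(\beta',u')$ of $LP(\beta)$. If the optimal value is $n$, then STOP and return the optimal dual variables $x_{ij}$ of the constraints $u'_i\le r_{ij}\beta'_j$.

**Step 3:** *Move.* Replace $(\beta,u)$ by $(\beta',u')$ and return to Step 2.

The variable $\beta_j$ plays the role of $1/x_j$. All iterates are vertices of one polyhedron, so each linear program has polynomial size.

## 4. Convergence of the method

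**Lemma 4.1.** *In every iterate, each ratio $\beta_j/\beta_l$ is a product of at most $n-1$ quotients of multipliers. If the algorithm stops, it returns an equalized solution.*

*Proof.* Some $u_i$ is positive, so $\beta>0$. At an optimum, $u_i=\min_j r_{ij}\beta_j>0$ for all $i$, since otherwise we could raise $u_i$ and scale the point down. At a vertex, the tight equations $u_i=r_{ij}\beta_j$ therefore have rank $m+n-1$. Hence they form a connected graph on all supply points and destinations. A path from $j$ to $l$ gives the first claim.

If the algorithm stops, then $(\beta,u)$ is itself optimal for $LP(\beta)$. Duality gives $\sum_i r_{ij}x_{ij}=1/\beta_j$ and $\sum_jx_{ij}=\theta a_i$ for some $\theta$. Moreover, $x_{ij}>0$ only if $u_i=r_{ij}\beta_j$. Thus $n=\sum_{i,j}u_ix_{ij}=\theta n$, so $\theta=1$ and (1) holds. □

We use the potential $\Phi(\beta)=\sum_j\log\beta_j$ and the distance

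$$
d(\beta,\beta')=\max_j\log\frac{\beta'_j}{\beta_j}-\min_j\log\frac{\beta'_j}{\beta_j},
$$

which satisfies the triangle inequality. Proportional iterates are equal, so every move has positive length.

**Lemma 4.2.** *Let $\beta^0,\dots,\beta^T$ be consecutive iterates with $d(\beta^0,\beta^T)\le D$, where $D>0$, and let $K\ge1$. At most $1+3nK^2$ of these moves have length $D/K$ or more.*

*Proof.* For $\xi\in\mathbb R^n$ with $\max\xi-\min\xi=x$, put

$$
\Gamma(\xi)=n\log\Big(\frac1n\sum_je^{\xi_j}\Big)-\sum_j\xi_j,\qquad h(x)=2\log\cosh\frac x2 .
$$

The function $h(x)/x^2$ decreases, $h(x)/x$ increases, and $h(2)>0.86$. We claim that

$$
h(x)\le\Gamma(\xi)\le 3n\,h(x).
$$

For the lower bound, replace the largest and the smallest $e^{\xi_j}$ by their mean and apply the AM–GM inequality. For the upper bound, Hoeffding's lemma and the trivial estimate give $\Gamma(\xi)\le n\min(x^2/8,x)\le3nh(x)$.

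A move from $\beta$ to $\beta'$ satisfies $\sum_j\beta'_j/\beta_j\le n$. It therefore lowers $\Phi$ by at least $\Gamma(\log(\beta'/\beta))\ge h(d(\beta,\beta'))$.

Now put $\xi^t=\log(\beta^t/\beta^0)$. Since $\beta^1$ is optimal for $LP(\beta^0)$, we have $\sum_je^{\xi^1_j}\le\sum_je^{\xi^T_j}$. Consequently

$$
\Phi(\beta^1)-\Phi(\beta^T)\le\Gamma(\xi^T)-\Gamma(\xi^1)\le3nh(D)\le3nK^2h(D/K).
$$

So at most $3nK^2$ moves after the first have length $D/K$ or more. □

Suppose that the multipliers take $k$ distinct values, and let $\lambda\in\mathbb R^k$ list their logarithms. Put

$$
Z=\{z\in\mathbb Z^k:\|z\|_2\le4n\},\qquad \mathcal D=\{|\langle z,\lambda\rangle|:z\in Z\}\setminus\{0\}.
$$

By Lemma 4.1, every positive distance between two iterates belongs to $\mathcal D$. Its elements may be arbitrarily small, but they occupy few scales.

**Lemma 4.3.** *The set $\mathcal D$ is covered by at most $k$ intervals $[v_i,v'_i]\subset(0,\infty)$ with $v'_i/v_i\ge3$ and $\prod_i v'_i/v_i\le(12n)^k$.*

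*Proof.* Let $V_0=\{0\}$. For $i=1,\dots,k$, choose $z_i\in Z\setminus V_{i-1}$ minimizing $t_i=|\langle z_i,\lambda\rangle|$, and let $V_i$ be the span of $z_1,\dots,z_i$. Let $\delta_i\le4n$ be the distance from $z_i$ to $V_{i-1}$. Then $\prod_i\delta_i=|\det(z_1,\dots,z_k)|\ge1$.

Let $T_i$ be $4n$ times the length of the projection of $\lambda$ onto $V_i$. Put $v_i=\max(t_i,T_{i-1})$ and $v'_i=12nv_i/\delta_i$. The component of $\lambda$ in $V_i\cap V_{i-1}^\perp$ has length at most $(t_i+T_{i-1})/\delta_i$. Hence

$$
T_i\le v_i+8nv_i/\delta_i\le v'_i .
$$

Given $x=|\langle z,\lambda\rangle|\in\mathcal D$, take the least $i$ with $x\le T_i$. Then $x>T_{i-1}$, so $z\notin V_{i-1}$ and $x\ge t_i$. Thus $x\in[v_i,v'_i]$. Discard the intervals with $v_i=0$. Since every factor $12n/\delta_i$ is at least $3$, this only decreases the product. □

Call the connected components of $\bigcup_i[v_i,2v'_i]$ *bands*. The *ratio* of a band $[A,B]$ is $B/A\ge6$. There are at most $k$ bands, and their ratios have product at most $(24n)^k$.

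**Lemma 4.4.** *Let $[A,B]$ be a band of ratio $K$. In a run of consecutive moves, each of length at most $B$, at most $nK^2-1$ moves have length in $[A,B]$.*

*Proof.* By construction, an element of $\mathcal D$ that is at most $B$ is at most $B/2$. So each move has length at most $B/2$. If an iterate is within $B/2$ of the start of the run, then the next one is within $B$, and hence again within $B/2$. Lemma 4.2 with $D=B/2$ gives the bound $1+3nK^2/4\le nK^2-1$. □

**Theorem 4.5.** *If the multipliers take at most $k$ distinct values, then Algorithm 1 solves LGTP with at most $(9n)^{3k}$ linear programs of polynomial size, for arbitrary supplies.*

*Proof.* Number the bands from the bottom, with ratios $K_1,K_2,\dots$. Let $N_g$ be the largest number of consecutive moves with lengths in the first $g$ bands, and put $N_0=0$. Lemma 4.4 gives $N_g+1\le nK_g^2(N_{g-1}+1)$. So there are at most $n^k(24n)^{2k}-1$ moves. The number of linear programs exceeds the number of moves by two, and $(576n^3)^k+1\le(9n)^{3k}$. □

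## 5. An auxiliary problem

A *rope network* is a strongly connected digraph $(V,E)$. Each node $v$ has a rational constant force $g_v$ and a positive integer mass $\mu_v$, **written in unary**. Each arc $e=(v,w)$, called a *rope*, has a rational length $c_e$, possibly negative, and imposes the constraint

$$
q_v-q_w\le c_e
$$

on the positions $q\in\mathbb R^V$. We require these constraints to be feasible.

The rope $e$ has a tension $\varphi_e\ge0$, which may be positive only if its constraint is tight. It exerts the force $-\varphi_e$ on $v$ and $+\varphi_e$ on $w$. An *equilibrium* consists of feasible positions and such tensions satisfying

$$
\mu_vq_v+g_v-\sum_{e=(v,w)}\varphi_e+\sum_{e=(w,v)}\varphi_e=0\qquad\text{for all }v\in V. \tag{2}
$$

Let $F_v$ be the total force that some set of ropes exerts on $v$, and let $q'$ satisfy the constraints of these ropes. Checking one rope at a time gives

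$$
\sum_vF_v\,(q'_v-q_v)\ge0. \tag{3}
$$

Like Liu et al. [16], we reduce from Theorem 2.2. We first build a linear spring out of ropes. It approximates a square by repeated folding, an idea found in Ben-Tal and Nemirovski [3] and Yarotsky [19]. Its graph resembles the networks of Zadeh [20]. The difficulty here is that no node has negligible mass.

In describing a spring we identify nodes with their positions. Fix a depth $b\ge25$. A *spring* has terminals $s_0,t_0$, stiffness $K>0$, range $R$ and type $\lambda\in\{0,1\}$. Put $R_i=2^{-i}R$ and $K_i=K+\lambda(i-1)/2$. For $i=1,\dots,b$ the spring contains:

- inner nodes $s_i$ and $t_i$, with constant forces $-K_iR_i$ and $+K_iR_i$;
- ropes $(s_{i-1},s_i)$, $(t_{i-1},s_i)$, $(t_i,s_{i-1})$ and $(t_i,t_{i-1})$ of length $R_i/2$;
- a rope $(s_i,t_i)$ of length $R_i$.

The ropes keep every inner node within $R$ of each terminal. Write $w_i=s_i-t_i$. Given the terminals, the *ideal* positions are defined by

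$$
s_i=\max(s_{i-1},t_{i-1})-R_i/2,\qquad t_i=\min(s_{i-1},t_{i-1})+R_i/2. \tag{4}
$$

They satisfy the ropes whenever $|w_0|\le R$, and they are $1$-Lipschitz functions of the terminals in the maximum norm. Every ideal pair has the same midpoint as the terminals. Negating the terminals turns $(s_i,t_i)$ into $(-t_i,-s_i)$.

For an inner node, add up all terms of (2) other than its constant force and the forces of the spring's own ropes. Then subtract $\lambda w_i/2$ for $s_i$, or add $\lambda w_i/2$ for $t_i$. We call the result the *disturbance* of the node.

**Lemma 5.1.** *Consider a spring with $K\ge4\lambda b^2$ in a network in equilibrium. Suppose that $|w_0|\le R/2$ and all disturbances are at most $D$ in absolute value. Put $\varepsilon=8b^2D/K+2bR_b$. Then every inner node is within $\varepsilon$ of its ideal position. The forces $F_s,F_t$ of the spring on its terminals satisfy*

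$$
|F_s+Kw_0|\le2K\varepsilon,\qquad|F_t-Kw_0|\le2K\varepsilon .
$$

*Proof.* Let $\sigma_i=w_i+R_i-|w_{i-1}|$. This is the sum of the two nonnegative slacks in (4), and $\sigma_i\le2R_i$. Hence every inner node is within $\sigma=\sum_i\sigma_i\le2R$ of its ideal position. Define

$$
\mathcal E=\sum_{i=1}^b\Big(K_iR_iw_i+\frac{K_iR_i^2}2-\frac{\lambda w_i^2}4\Big)=\frac12\sum_{i=1}^b\Big(K_i(w_i+R_i)^2-K_{i+1}w_i^2\Big).
$$

We have $(w_i+R_i)^2\ge w_{i-1}^2+\sigma_i^2$, $|w_b|\le R_b$ and $K_{b+1}\le2K$. Telescoping gives

$$
\mathcal E(q)\ge\frac K2w_0^2-KR_b^2+\frac{K\sigma^2}{2b}.
$$

For ideal positions the same telescoping gives $\mathcal E\le Kw_0^2/2$.

Move $s_0$ by $\theta$, where $|\theta|\le R/2$, and let $q'$ be the resulting ideal positions. They satisfy the ropes of the spring and differ from $q$ by at most $|\theta|+\sigma$. By (2), the force of these ropes on an inner node equals the partial derivative of $\mathcal E$ minus the disturbance. Therefore (3) and the second-order expansion of $\mathcal E$ give

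$$
\mathcal E(q')-\mathcal E(q)\ge-F_s\theta-2bD(|\theta|+\sigma)-\lambda b(|\theta|+\sigma)^2 .
$$

Combining these estimates, we obtain

$$
\frac{K\sigma^2}{2b}-(F_s+Kw_0)\theta\le\frac{K\theta^2}2+KR_b^2+2bD(|\theta|+\sigma)+\lambda b(|\theta|+\sigma)^2. \tag{5}
$$

Take $\theta=0$ and use $\lambda b\le K/(4b)$. Then $\sigma^2\le4bR_b^2+8b^2D\sigma/K$, so $\sigma\le\varepsilon$.

Now take $\theta=\pm\min(\varepsilon,R/2)$. Then $R_b\le|\theta|$ and $\sigma\le4|\theta|$, so (5) yields

$$
|F_s+Kw_0|\le\tfrac32K\varepsilon+10bD+25\lambda b\varepsilon\le2K\varepsilon .
$$

The terminal $t_0$ is treated in the same way. □

The mass of an inner node causes a large disturbance. We cancel it by a second spring, which joins the node to its mirror image. This works only if the network sits symmetrically, so we must also prove that it does.

**Theorem 5.2.** *Finding an equilibrium of a rope network is CLS-hard.*

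*Proof.* By Theorem 2.2 it suffices to find a KKT point for minimizing $\frac12z^{\mathsf T}Az+f^{\mathsf T}z$ over $[-1,1]^d$. We may assume that $A$ is symmetric and $|A_{ij}|\le1/2$. Put

$$
M=64b^2,\qquad\kappa=3200\,d^2b^2M,\qquad\zeta=60b\,2^{-b}.
$$

*The network.* For $i=1,\dots,d$, create *main* nodes $i^+,i^-$ of mass $(2d-1)\kappa$, with constant forces $-\kappa f_i$ and $+\kappa f_i$. Join $i^+$ and $i^-$ in both directions by ropes of length $2$. Join every other pair of main nodes in both directions by ropes of length $3$.

Also join every two main nodes by a *primary* spring of type $0$ and range $6$, whose inner nodes have mass $M$. Its stiffness lies in $[\kappa/4,2\kappa]$ and is as follows, where $i\ne j$.

| terminals | stiffness |
|---|---|
| $i^+,j^+$ or $i^-,j^-$ | $\kappa(1-A_{ij}/2)$ |
| $i^+,j^-$ | $\kappa(1+A_{ij}/2)$ |
| $i^+,i^-$ | $\kappa(1+A_{ii})/2$ |

Exchanging the signs maps each primary spring to its *mirror*, which may be the spring itself. The node $s_l$ of a primary spring and the node $t_l$ of its mirror are *twins*. Join each pair of twins by a *secondary* spring of type $1$, range $30$ and stiffness $M/2$, whose inner nodes have mass $1$.

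The network is strongly connected. Placing the main nodes at $0$ and all other nodes ideally is feasible. Terminals are at most $3$ apart in primary springs and at most $15$ apart in secondary springs. So Lemma 5.1 applies to all springs.

*The disturbances.* Consider any equilibrium. Let $\alpha$ be the largest absolute value of the midpoint of a pair of twins.

In a secondary spring, the disturbance of an inner node is the midpoint of its pair. Let $D_2$ be the largest such disturbance in absolute value, and put $\varepsilon_2=D_2/4+\zeta$. Lemma 5.1 gives $D_2\le\alpha+\varepsilon_2$. Hence $\varepsilon_2\le(\alpha+4\zeta)/3$.

The disturbance of a primary inner node $v$ with twin $\bar v$ is within $M\varepsilon_2$ of

$$
Mq_v-\frac M2(q_v-q_{\bar v})=M\,\frac{q_v+q_{\bar v}}2 .
$$

It is thus at most $2M(\alpha+\zeta)$ in absolute value. So the conclusions of Lemma 5.1 hold for all primary springs with

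$$
\varepsilon_1=\frac{64b^2M(\alpha+\zeta)}\kappa+\zeta=\frac{\alpha+\zeta}{50d^2}+\zeta. \tag{6}
$$

*The main nodes.* Write $q_{i^\pm}=y_i\pm z_i$, so that $z\in[-1,1]^d$, and let $\Sigma=\sum_iy_i$. Let $F_{i^\pm}$ be the forces of the ropes that join main nodes directly. Substituting the spring forces into (2) gives

$$
2\Sigma-y_i\mp(Az+f)_i+F_{i^\pm}/\kappa=e_i^\pm,\qquad|e_i^\pm|\le\bar e:=8d\varepsilon_1. \tag{7}
$$

Summing all $2d$ equations gives $|\Sigma|\le\bar e$. The positions $q'_{i^\pm}=\pm z_i$ satisfy the ropes between main nodes, so (3) gives $\sum_i(F_{i^+}+F_{i^-})y_i\le0$. Multiplying (7) by $y_i$ and summing, we get

$$
\|y\|_2^2\le2\Sigma^2+\bar e\,\|y\|_1\le3\bar e\,\|y\|_1 .
$$

Hence $\|y\|_\infty\le3\sqrt d\,\bar e\le24d^2\varepsilon_1$.

The ideal positions of two twins have midpoint at most $\|y\|_\infty$ in absolute value. Therefore $\alpha\le\|y\|_\infty+\varepsilon_1\le25d^2\varepsilon_1$. Inserting this into (6) gives $\varepsilon_1\le3\zeta$.

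*The KKT point.* Choose $b$ polynomial in the input size and large enough. Then $\|y\|_\infty<1/2$, so the ropes of length $3$ between main nodes are slack. Thus $F_{i^-}=-F_{i^+}$. Moreover, $F_{i^+}$ is negative only if $z_i=1$, and positive only if $z_i=-1$. Subtracting the two equations (7) gives

$$
|(Az+f)_i-F_{i^+}/\kappa|\le24d\zeta .
$$

Once we fix which coordinates of $z$ equal $1$ and which equal $-1$, the KKT conditions form a linear system. The point $z$ violates it by at most $24d\zeta$, so Lemma 2.3 produces an exact KKT point. All masses are polynomial in $d$ and $b$, as required. □

## 6. Hardness with short multipliers

Rope lengths have polynomially many digits. We will represent them by products of many short fractions along a path.

A *Prouhet pair* of order $s$ and size $\ell$ consists of two different multisets $\mathcal A,\mathcal B$, each of $\ell$ integers from $[0,\ell]$, with equal power sums of degrees $1,\dots,s-1$ (see [6]). Newton's identities imply $\ell\ge s$. Costello et al. [10] used such pairs to find consecutive smooth integers. Throughout this section, $s\ge100$.

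We need the following theorem of Belov and Konyagin [2]. There are integers $\nu_1\ge\dots\ge\nu_s\ge0$ with sum $s$, and a number $\nu_0=O(\log^3s)$, such that $\nu_0+\sum_{i=1}^s\nu_i\cos i\theta\ge0$ for all $\theta$. The size bounds in the next lemma are known (see [2, 6, 17]). We include the arguments because the running time matters.

**Lemma 6.1.** *There is a Prouhet pair of order $s$ and size $s^3$. A pair of order $s$ and size $\exp(O(\log^4s))$ can be computed in time $\exp(O(\log^4s))$.*

*Proof.* Let $\ell=s^3$. The $2^\ell$ subsets of $\{1,\dots,\ell\}$ have at most $\ell^{s(s+1)}<2^\ell$ different vectors of power sums of degrees $0,\dots,s-1$. Take two subsets with the same vector and pad them with zeros.

For the second claim, put $Q(z)=\prod_{i=1}^s(1-z^i)^{\nu_i}$ and $\varrho=1-1/s$. For $|w|=1$ we have $|1-w|\le\varrho^{-1/2}|1-\varrho w|$. So if $|z|=1$ and $\arg z=\theta$, then

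$$
\log|Q(z)|\le1-\sum_{j\ge1}\frac{\varrho^j}j\sum_{i=1}^s\nu_i\cos(ij\theta)\le1+\nu_0\log s .
$$

Thus $Q$ has degree at most $s^2$, integer coefficients bounded by $\exp(O(\log^4s))$, and a zero of order $s$ at $1$. The exponents of its positive and of its negative terms, taken with multiplicities and padded with zeros, form a Prouhet pair.

Nonnegativity of the cosine polynomial gives $\nu_1\le2\nu_0$. The sequence $\nu$ is determined by its conjugate partition, which has $O(\log^3s)$ parts, each at most $s$. We try all $\exp(O(\log^4s))$ candidates and keep the polynomial with the smallest sum of absolute values of coefficients. □

One product close to $1$ is not enough, since we need prescribed values. The next lemma shows that any Prouhet pair supplies them.

**Lemma 6.2.** *Given a Prouhet pair of order $s$ and size $\ell$, put $H=100\ell^7$. One can compute a rational $\tau\in(0,\ell^{-5s}]$ with the following property. For every rational $c\in[-1,1]$ one can compute a sequence of at most $9s\ell$ fractions such that:*

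1. *their numerators and denominators belong to $\{1,\dots,H\}$;*
2. *all partial products lie in $[0.99,1.01]$;*
3. *the full product $\rho$ satisfies $|\log\rho-\tau c|\le2^{2-s}\tau$.*

*The time is polynomial in $\ell$ and the size of $c$.*

*Proof.* With $w=1/x$, write

$$
F(x)=\frac{\prod_{a\in\mathcal A}(x+a)}{\prod_{a\in\mathcal B}(x+a)}-1=\frac{w^t\,G(w)}{\prod_{a\in\mathcal B}(1+aw)} .
$$

Here $s\le t\le\ell$ by Newton's identities, and $G$ is an integer polynomial of degree at most $\ell$ with $G(0)\neq0$. The coefficient of $w^i$ in $w^tG(w)$ is at most $\ell^{2i}$ in absolute value. Hence

$$
|F(x)|\le2(\ell^2/x)^t\qquad\text{for }x\ge2\ell^2. \tag{8}
$$

We use Markov's inequality in the following form. Suppose a polynomial of degree at most $\ell$ attains its maximum modulus on an interval $I$ at some point. Then it keeps at least half of this modulus at all points of $I$ within $|I|/(4\ell^2)$ of that point.

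Apply this to $G$ on $[0,1/(4\ell^3)]$. Since $|G(0)|\ge1$, some $w\ge1/(16\ell^5)$ in this interval has $|G(w)|\ge1/2$. The denominator $\prod(1+aw)$ is at most $2$ there. So for some $x_0\ge4\ell^3$,

$$
|F(x_0)|\ge\tau:=\tfrac14(16\ell^5)^{-t}.
$$

Let $y\in[2^{-s}\tau,\tau]$, and let $x\ge x_0$ be the largest real number with $|F(x)|=y$. By (8) it exists and $x\le64\ell^7$. On $[x,x+4\ell^2]$ we have $|F|\le y$, and the denominator $\prod_{a\in\mathcal B}(x+a)$ varies by a factor less than $3$. Markov's inequality, applied to the numerator of $F$ on this interval, gives an integer $N$ with

$$
4\ell^3\le N\le H-\ell,\qquad y/6\le|F(N)|\le y. \tag{9}
$$

Such an $N$ can be found by exhaustive search.

Start with $\rho=1$, and write $\omega=(1+\tau c)/\rho$. While $|\omega-1|>2^{1-s}\tau$, find $N$ satisfying (9) for $y=|\omega-1|/2$. Multiply $\rho$ by $1+F(N)$ or its inverse, whichever lies on the same side of $1$ as $\omega$.

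Each round keeps $\rho$ between $1$ and $1+\tau c$, and multiplies $|\omega-1|$ by at most $0.92$. So there are at most $9s$ rounds. At the end, $|\log\rho-\tau c|\le|\log\omega|+\tau^2\le2^{2-s}\tau$.

Each round contributes $\ell$ fractions $(N+a)/(N+a')$. Each is within a factor $1+1/(4\ell^2)$ of $1$, which gives the bound on partial products. □

Next we represent each node by a tree of destinations that is forced to move as one rigid body.

**Lemma 6.3.** *Suppose we are given a rope network of size $S$ and a Prouhet pair of order $s$ and size $\ell$, where $s$ exceeds a suitable fixed polynomial in $S$. In time polynomial in $\ell$ one can build an instance of LGTP with unit supplies and with multipliers in $[0.8,0.9)$ having $O(\log\ell)$ decimal digits. From any of its equalized solutions, an equilibrium of the network can be computed in polynomial time.*

*Proof.* Shifting $q_v$ by $g_v/\mu_v$ and rescaling, we may assume that $g=0$ and $|c_e|\le1/2$. We may also assume that $|E|$ and $\sum_v\mu_v$ are at most $s$. For each rope, Lemma 6.2 gives a product $\rho_e$ with

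$$
c_e\le\tau^{-1}\log\rho_e\le c_e+2^{3-s}. \tag{10}
$$

*Destinations.* For each node $v$ build a tree $C_v$ of destinations with root $v$. For each rope $e=(v,w)$, it contains a path from the root whose edges are labelled by the successive fractions of $\rho_e$. Call the end of this path $j_e$. One more path, labelled by fractions $1/1$, brings the size of the tree to $|C_v|=\Lambda\mu_v$, where $\Lambda=10s\ell|E|$.

Let $\pi_j\in[0.99,1.01]$ be the product of the labels from the root to $j$. Then $\pi_v=1$ and $\pi_{j_e}=\rho_e$. The number of destinations satisfies $|E|\le n\le10\ell^4$.

Let $p$ be the least integer for which $Y=0.85\cdot10^p$ is at least $10^7n^2H$. Put

$$
X=200nY,\qquad\eta=10^{-5}n^{-2}.
$$

Since $\tau\le\ell^{-500}$, we have $e^{2\tau|V|}<1+\eta$.

*Supply points.* We define integer multipliers and divide them all by $10^p$ at the end, which does not change the equalized flows. Each supply point $i$ has unit supply, a *weight* $\omega_i$, and one or two *owners*. Every owner $j$ satisfies $r_{ij}\pi_j=\omega_i$. There are three kinds of supply points.

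1. A tree edge from $j$ to its child $j'$, labelled $\alpha/\alpha'$, gives a *link point*. Its multipliers are $h\alpha$ for $j$ and $h\alpha'$ for $j'$, where $h$ is the least even integer with $h\alpha\ge Y$. Each of $j,j'$ owns half of it.
2. A rope $e=(v,w)$ gives a *rope point* owned by the root $w$. Its multiplier is $Y$ both for $w$ and for $j_e$.
3. Each destination $j$ owns some *private points*. Their multipliers for $j$ are integers in $[Y,1.01Y]$, with a sum $z_j$ specified below.

Every remaining multiplier is $r_{il}=\lceil(1+\eta)\omega_i/\pi_l\rceil$. We call these routes *dear*. They satisfy

$$
(1+\eta)\omega_i\le r_{il}\pi_l\le(1+2\eta)\omega_i. \tag{11}
$$

All multipliers lie in $[0.98Y,1.04Y]$. After the division they lie in $[0.8,0.9)$ and have $p=O(\log\ell)$ digits.

*Exact balancing.* Let $W_j$ be the total weight owned by $j$. It is an integer multiple of $\pi_j$. Let $T_j$ be the subtree rooted at $j$. We choose the integers $z_j$ from the leaves upwards.

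Suppose the edge above $j$ is labelled $\alpha/\alpha'$. Choose $z_j$ so that $\sum_{l\in T_j}W_l=\pi_jN_j$, where $N_j$ is the multiple of $\alpha'$ nearest to $X|T_j|/\pi_j$. This total is an integer multiple of the parent's $\pi$, so the process can continue at the parent. At the root, choose $z_v$ to make the total exactly $X|C_v|$. Every subtree total is within $H$ of $X|T_j|$, so

$$
\sum_{j\in C_v}W_j=X|C_v|,\qquad\sum_j|W_j-X|\le2nH. \tag{12}
$$

Link and rope points contribute at most $2nY$ to $W_j/\pi_j$. Hence $100Y\le z_j=O(nY)$, and $z_j$ is indeed a sum of $O(n)$ integers from $[Y,1.01Y]$. This completes the construction.

*No set receives much more than it owns.* Take an equalized solution of the integer instance, and put $\gamma_j=1/(\pi_jx_j)$. The marginal cost of a route is $r_{ij}\pi_j\gamma_j$. Every ratio $u_i/\omega_i$ therefore lies between $(1-\tau)\min\gamma$ and $(1+2\eta)\min\gamma$.

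Since $\sum_iu_i=n$ and $\sum_i\omega_i=nX$, it follows that $u_i\ge(1-3\eta)\omega_i/X$. By Lemma 2.1 and (12), every set $J$ of destinations satisfies

$$
\sum_{j\in J}\sum_i\omega_ix_{ij}\le X|J|+4\eta nX<\sum_{j\in J}W_j+\frac Y4. \tag{13}
$$

*The trees are rigid.* Let $q^\circ$ be feasible for the network, and put $\gamma^\circ_j=\exp(-\tau q^\circ_v)$ for $j\in C_v$. By strong connectivity these numbers differ by factors at most $e^{\tau|V|}$. By (10), $\rho_e\gamma_v^\circ\ge\gamma_w^\circ$ for every rope $e=(v,w)$. Together with (11), this shows that every owner of $i$ minimizes $r_{ij}\pi_j\gamma_j^\circ$ over all $j$.

For $\theta>0$ let $J_\theta=\{j:\gamma_j\le\theta\gamma_j^\circ\}$. If $i$ has an owner $j\in J_\theta$, and $l\notin J_\theta$, then

$$
r_{ij}\pi_j\gamma_j\le\theta r_{ij}\pi_j\gamma_j^\circ\le\theta r_{il}\pi_l\gamma_l^\circ<r_{il}\pi_l\gamma_l .
$$

So $J_\theta$ receives the whole of every supply point that it owns, even in part. If a link point had exactly one owner in $J_\theta$, its other half would violate (13). As $\theta$ is arbitrary, $\gamma_j=\gamma_v$ throughout $C_v$.

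*The ropes hold.* Suppose that $\rho_e\gamma_v<\gamma_w$ for some $e=(v,w)$, and take $\theta=\gamma_v/\gamma_v^\circ$. Then $j_e\in J_\theta$ and $w\notin J_\theta$. For the rope point of $e$, the marginal cost at $j_e$ is $Y\rho_e\gamma_v$. This is smaller than at $w$. It is also smaller than at any other $l\notin J_\theta$, where the cost exceeds $(1+\eta)Y\theta\gamma_l^\circ\ge Y\rho_e\theta\gamma_v^\circ$.

So $J_\theta$ receives this whole supply point without owning it, contrary to (13). Hence

$$
\rho_e\gamma_v\ge\gamma_w\qquad\text{for all }e=(v,w). \tag{14}
$$

*Reading off the equilibrium.* By (14) and strong connectivity, the $\gamma_v$ differ by factors at most $e^{\tau|V|}<1+\eta$. So no dear route is used, and $u_i=\omega_i\gamma_v$ for every supply point owned in $C_v$.

Let $\psi_e\ge0$ be the value sent from the rope point of $e$ to $j_e$. It is positive only if (14) is tight. By Lemma 2.1 and (12), the value received by $C_v$ is

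$$
\Lambda\mu_v=\Lambda\mu_vX\gamma_v+\sum_{e=(v,w)}\psi_e-\sum_{e=(w,v)}\psi_e .
$$

Thus $q_v=(1-X\gamma_v)/\tau$ and $\varphi_e=\psi_e/(\Lambda\tau)$ satisfy (2) exactly.

Summing over $v$ shows that a weighted mean of the numbers $X\gamma_v$ equals $1$. Hence $|\log(X\gamma_v)|\le\tau|V|$, and $q_v$ is within $\tau|V|^2$ of $-\tau^{-1}\log(X\gamma_v)$. Now (10) and (14) give

$$
q_v-q_w\le c_e+2^{4-s},\qquad\text{and}\qquad q_v-q_w\ge c_e-2^{4-s}\ \text{ if }\varphi_e>0 .
$$

Require the ropes with $\varphi_e>0$ to be tight and the others to have zero tension. The equilibrium conditions then form a linear system of size polynomial in $S$, which $(q,\varphi)$ violates by at most $2^{4-s}$. Lemma 2.3 gives an exact equilibrium. □

We can now state the main result.

**Theorem 6.4.** *Fix $\delta>0$. Consider the instances of LGTP with unit supplies and multipliers in $[0.8,0.9)$ having at most $\delta\log_{10}n$ decimal digits. Every problem in CLS, on inputs of length $L$, reduces to solving such instances*

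*(a) in polynomial time, given an advice string of polynomial length that depends only on $L$;*

*(b) without advice, in time $\exp(O(\log^4L))$.*

*In particular, if LGTP has a pseudo-polynomial algorithm, then every problem in CLS has polynomial-size circuits and an algorithm running in time $\exp(O(\log^4L))$.*

*Proof.* Apply Theorem 5.2, and let $s$ be a sufficiently large fixed polynomial in $L$. In case (a), the advice is a Prouhet pair of order $s$ and size $\ell=s^3$. In case (b), compute a pair by Lemma 6.1. Lemma 6.3 gives an instance whose multipliers have $p=O(\log\ell)$ digits.

Replace every supply point and every destination by $T=10^{\lceil p/\delta\rceil}$ identical copies. This number is polynomial in $\ell$, and the new instance satisfies the bound on digits. By Lemma 2.1, copies of a destination receive equal amounts in any equalized solution. Summing the flows over the copies and dividing by $T$ therefore gives an equalized solution of the original instance.

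On these instances a pseudo-polynomial algorithm runs in polynomial time, which proves the last claim. □

## 7. Illustrative example

Let $m=n=2$, $a_1=a_2=1$, $r_{11}=r_{22}=0.8$ and $r_{12}=r_{21}=0.9$. The solution $x_{11}=x_{22}=1$ is equalized. So is the solution $x_{11}=1$, $x_{21}=1/18$, $x_{22}=17/18$, where both routes from the second supply point have marginal cost $18/17$. Thus making a route dear does not by itself keep it out of an equalized solution. This is why Lemma 6.3 needs the argument with the sets $J_\theta$.

To see how short multipliers create fine differences, take $\{0,4,5\}$ and $\{1,2,6\}$, which have equal sums and equal sums of squares. Then

$$
\frac N{N+1}\cdot\frac{N+4}{N+2}\cdot\frac{N+5}{N+6}=1-\frac{12}{(N+1)(N+2)(N+6)} .
$$

This is about $1-1.1\cdot10^{-5}$ for $N=100$ and $1-1.4\cdot10^{-6}$ for $N=200$. A path of three link points, labelled by three-digit numbers, thus sets a threshold in the fifth or sixth decimal place.

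## 8. Conclusion

We have studied exact equalization with logarithmic costs, or equivalently competitive division of chores with equal incomes. Suppose that the multipliers lie in $(0,1)$ and have $p$ decimal digits. By Theorem 4.5, the problem is polynomial for constant $p$ and quasi-polynomial for $p=O(\log\log n)$. By Theorem 6.4, it is CLS-hard for $p=\delta\log_{10}n$, under the two kinds of reductions stated there. This limits every exact extension of the Equalization Method to quasi-convex costs that covers LGTP.

Two questions remain. The first is whether the reduction can be made both uniform and polynomial. By Lemma 6.3, it would suffice to construct Prouhet pairs of polynomial size in polynomial time. The second is whether instances with $k$ distinct multipliers can be solved in time $f(k)$ times a polynomial whose degree does not depend on $k$.
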